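# When Does Collaboration Help? Minimax Regret of Neural Collaborative Filtering Bandits with Latent Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural collaborative filtering models a reward as a non-linear function of a user embedding and an item embedding. We study the bandit problem with $n$ users and $K$ items in which the function and all embeddings are unknown. Treating users separately costs regret $\sqrt{nKT}$, and we ask for which models collaboration replaces $nK$ by $n+K$. We show that the answer is governed by a two-sided star number $s$. We propose Star-Ban, which applies to arbitrary non-linear models, needs no gap or conditioning assumption, and makes about $s$ measurements per user and $s^2$ per item. For parametric models closed under $g\mapsto 1-g$, regret $\widetilde O(\sqrt{(n+K)T})$ is attainable if and only if the star number is polylogarithmic. For $\beta$-smooth functions of $d$-dimensional embeddings with user-specific arm sets, we determine the minimax regret for all $n$, $K$ and $T\ge n+K$, up to subpolynomial factors. Until the finite size of the matrix takes over, it is

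$$T(n/T)^{\frac{\beta}{2\beta+d}}+T(K/T)^{\frac{\beta}{2\beta+2d}} .$$

Each user pays the rate of a learner who knows the item embeddings, and each item pays the rate of twice the dimension. ReLU networks have this rate with $\beta=1$, whereas fixed networks with analytic activations have regret $\widetilde O(\sqrt{(n+K)T})$.

## 1 Introduction

Contextual bandits are a standard model for recommendation, where a platform sees feedback only on the item it shows. With $n$ users and $K$ items, a separate bandit for each user has regret of order $\sqrt{nKT}$ over $T$ rounds. This is useless until the typical user has tried the whole catalog. Collaborative filtering promises that each item need only be learned once for everybody, so that the cost grows with $n+K$.

This promise has been proved when the users form a few groups with identical preferences (Pal et al., 2023; Lee et al., 2023; Lu and Zhang, 2026). Recommender systems use richer models, in which a network combines a learned user embedding with a learned item embedding (He et al., 2017). Two users may then agree on one item and disagree on the next.

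Ban et al. (2022) brought non-linear rewards and item-dependent groups into bandits, under the name Neural Collaborative Filtering Bandits. Their work raises a basic question: *for which non-linear models does collaboration reduce regret, and by how much?*

Counting parameters does not answer it. Suppose every user likes exactly one item, chosen at random. This takes only $\log K$ bits per user to describe, yet other users are of no help. We show that approximate copies of this pattern, called stars, are the only obstruction in parametric models. The contributions are as follows.

1. **Problem.** We formulate collaborative filtering bandits with an unknown interaction function, unknown embeddings on both sides, and user-specific arm sets.
2. **Algorithm.** We propose Star-Ban, whose regret is additive in users and items for every model. Its main tool is a container lemma, which localizes the rare large errors of a fitted model.
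3. **Characterization.** We give a necessary and sufficient condition for regret $\widetilde O(\sqrt{(n+K)T})$ in parametric models.
4. **Minimax rates.** We prove bounds that match up to subpolynomial factors for smooth models, ReLU networks and item-dependent groups.

The results are statistical. Star-Ban uses exhaustive search, and we report no experiments.

Section 2 reviews related work and Section 3 defines the problem. Section 4 presents the algorithm, Section 5 the results, and Section 6 the main lemmas. The appendices contain the remaining proofs.

## 2 Related Work

**Clustering of bandits.** Gentile et al. (2014) and Li et al. (2016) cluster users whose rewards are linear in observed features, under a separation assumption. Without features, and with $q$ groups of identical users sharing one arm set, Lee et al. (2023) obtain regret $\widetilde O(\sqrt{q^3(n+K)T})$. Lu and Zhang (2026) improve this to the optimal $\widetilde O(\sqrt{q(n+K)T})$.

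**Latent embeddings.** For incoherent, well-conditioned matrices of constant rank, Jedra et al. (2024) obtain $\widetilde O((n+K)^{3/4}\sqrt T)$. Wanigasekara and Yu (2019) learn an unknown metric on arms when context features are observed. Bresler et al. (2016) use a latent metric on items in a model without repeated recommendations.

**Neural bandits.** Zhou et al. (2020) and Ban et al. (2022) analyze over-parameterized networks on observed arm features. The reduction of Foster and Rakhlin (2020) handles general function classes. It multiplies the number of arms by the number of parameters, so here it does not improve on $\sqrt{nKT}$.

**Techniques.** The star number is due to Hanneke and Yang (2015), and Foster et al. (2021) use a real-valued version for contextual bandits. Our per-user step is disagreement-based active learning (Cohn et al., 1994). Confining an unknown set by means of a short fingerprint is the idea of the container method (Kleitman and Winston, 1982; Balogh et al., 2015; Saxton and Thomason, 2015). Our lower bound uses the induced matchings of Ruzsa and Szemerédi (1978), built from spheres as in Behrend (1946) and Alon et al. (2012).

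## 3 Collaborative Filtering Bandits with Latent Embeddings

A *model* consists of embedding spaces $\Theta$ and $\mathcal V$ and a class $\mathcal G$ of functions $g:\Theta\times\mathcal V\to[0,1]$. The learner knows the model. It does not know the function $g\in\mathcal G$, the user embeddings $\theta_1,\dots,\theta_n$, or the item embeddings $v_1,\dots,v_K$.

User $u$ has a known nonempty arm set $X_u\subseteq[K]$, and showing item $a$ to $u$ has a known cost $c_{ua}\in[0,1]$. Full arm sets and zero costs are a special case.

**Reward function.** In round $t$, a user $u_t$ is drawn independently from an unknown distribution. The learner observes $u_t$, selects $a_t\in X_{u_t}$, and receives

$$h_{u_t}(a_t)+\zeta_t,\qquad h_u(a)=g(\theta_u,v_a)-c_{ua}.$$

The noise is drawn independently from a centered 1-subgaussian law, which may depend on $(u_t,a_t)$.

With zero costs, the users who share a value of $g(\theta_u,v_a)$ form a relative group for item $a$, in the sense of Ban et al. (2022). We assume no gap between groups. In contrast to their setting, item features are hidden and each user's arm set is fixed over time.

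**Regret.** The expected regret is

$$R_T=\mathbb E\sum_{t=1}^T\Big[\max_{a\in X_{u_t}}h_{u_t}(a)-h_{u_t}(a_t)\Big].$$

The minimax regret $R^*(n,K,T)$ is the infimum over learners of the supremum of $R_T$ over functions, embeddings, arm sets, costs, user distributions and noise laws.

**Definition 3.1 (Star number).** Let $\alpha>0$ and $\lambda\ge1$. An $(\alpha,\lambda)$-*star* of size $s$ consists of $g\in\mathcal G$ and triples $(\theta_i,v_i,y_i)\in\Theta\times\mathcal V\times[0,1]$, $i\in[s]$, such that $|g(\theta_i,v_i)-y_i|>\lambda\alpha$ for all $i$ and one of the following holds:

- (user star) $|g(\theta_i,v_j)-y_j|\le\alpha$ for all $i\ne j$;
- (item star) $|g(\theta_i,v_j)-y_i|\le\alpha$ for all $i\ne j$.

The *star number* $s(\alpha,\lambda)$ is the largest size of an $(\alpha',\lambda)$-star with $\alpha'\ge\alpha$, and is $1$ if there is none.

**Definition 3.2 (Description lengths).** Numbers $p(\alpha)\ge1$ and $W(\alpha)\ge0$ are *description lengths* if there are subsets $\Theta_0\subseteq\Theta$, $\mathcal V_0\subseteq\mathcal V$ and $\mathcal G_0\subseteq\mathcal G$ such that:

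- $|\Theta_0|,|\mathcal V_0|\le e^{p(\alpha)}$ and $|\mathcal G_0|\le e^{W(\alpha)}$;
- every matrix $(g(\theta_u,v_a))$ is entrywise within $\alpha$ of one built from these subsets.

The model is *parametric* if both can be taken polylogarithmic in $1/\alpha$.

Every fixed network with Lipschitz activations, bounded weights and bounded embeddings is parametric.

**Notation.** We call users *rows* and items *columns*. The notation $\widetilde O$ hides powers of $\log T$. We put $\Lambda=\lceil C\log T\rceil$ for a large absolute constant $C$, and $\eta=\Lambda^{-4}$. "With high probability" (w.h.p.) means with failure probability at most $T^{-10}$.

## 4 Proposed Algorithm

Star-Ban has to meet three challenges.

- Challenge 1 (C1): How can it measure rewards accurately without paying for bad arms?
- Challenge 2 (C2): How can a user manage with about $s$ measurements when the item embeddings are unknown?
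- Challenge 3 (C3): A fitted model may be right on almost every entry and still wrong on every user's best item. How can these errors be found?

Fix $\lambda\ge1$, $\varepsilon\in(0,1]$ and $\alpha_0\le\varepsilon/(56\lambda^3)$. Write

$$s=s(\alpha_0,\lambda),\qquad p=p(\alpha_0),\qquad W=W(\alpha_0),\qquad Q=s^2p^2+W.$$

All searches below range over $\Theta_0,\mathcal V_0,\mathcal G_0$. A matrix built from these sets is a *model matrix*. For the analysis, fix a model matrix $M$ within $\alpha_0$ of $(g(\theta_u,v_a))$, and call its function and embeddings *true*.

**Phased elimination (to C1).** Each phase has a precision $\alpha\ge2\alpha_0$. A *query* of $(u,a)$ plays $a$ on $\lceil8\Lambda/\alpha^2\rceil$ visits of $u$. It returns the *reading* $Y_{ua}$, which is the average reward plus $c_{ua}$. A repeated query in the same phase returns the stored reading.

Queries are issued in batches, and users with no pending query play any active arm. The *load* of a procedure is the largest number of queries it makes in one row.

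> **Algorithm 1: Star-Ban**
>
> 1. Make all pairs $(u,a)$ with $a\in X_u$ active.
> 2. For $\Delta=1,\frac12,\frac14,\dots$, while $\Delta\ge\varepsilon$:
>    - Set $\alpha=\Delta/(28\lambda^3)$. Run Complete on the active pairs with budget $z=n\varepsilon/\Delta$, obtaining $\widehat M$.
>    - In each row, keep the active arms whose value $\widehat M_{ua}-c_{ua}$ is within $4\Delta$ of the largest.
> 3. Play active arms until round $T$.

**User adaptation (to C2).** Let $F$ be a set of pairs. A *hypothesis* specifies $g$ and an embedding for each column of $F$. Let $\mathcal H$ be the set of hypotheses. Each user makes a few queries to locate its own embedding, and all users share the cost of testing hypotheses.

> **Algorithm 2: Adapt$(F,z)$**
>
> Repeat until $F$ is empty:
>
> 1. In each nonempty row, query $8s\Lambda$ independent uniform pairs of $F$.
> 2. Under a hypothesis, call $\theta$ *consistent* for row $u$ if $|g(\theta,v_a)-Y_{ua}|\le\alpha$ on these queries. The hypothesis *certifies* $(u,a)$ if some $\theta$ is consistent and the values $g(\theta,v_a)$ over consistent $\theta$ differ by at most $4\lambda\alpha$. Its prediction $Z_{ua}$ is the smallest of these values.
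> 3. Query each pair of $F$ independently with probability $\min\{1,\Lambda(\log|\mathcal H|+\Lambda)/z\}$.
> 4. Select a hypothesis that certifies at least half of every row and satisfies $|Z_{ua}-Y_{ua}|\le5\lambda\alpha$ on its certified pairs queried in step 3. Output its predictions and remove its certified pairs from $F$.

**Error localization (to C3).** Adapt is too expensive on long rows, because a hypothesis describes every item. Algorithm 3 instead fits a model and then sets aside, or *defers*, a small set of pairs that contains nearly all large errors. This set is described by the embeddings of a few anchor items. Longer rows make errors harder to hit, but they need proportionally fewer anchors, so the row length cancels from the load.

> **Algorithm 3: Halve$(E,D,z)$**
>
> The set $E$ has $N>z$ nonempty rows. Each has more than $D/2$ and at most $D$ pairs, where $1\le D\le K$. Put
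> $$b=\frac{\eta ND}{s^2K},\qquad k=p+\Lambda,\qquad m=\Big\lceil\frac{Nk}{b}\Big\rceil,\qquad h=\lceil\Lambda^3(mp+W)\rceil .$$
>
> 1. If $\eta b<1$, query all of $E$ and return the readings. If $K<s^2$, return Adapt$(E,z)$. Otherwise split items into copies, so that there are at most $2K$ columns, each with at most $2ND/K$ pairs.
> 2. *Fit.* Let $H=(N+2K)p+W+\Lambda$ and $z_1=\min\{H,\eta^2bK\}$. Sample each pair independently with probability $z_1/(\eta^2bK)$. Run Adapt on the sample with budget $z_1$. Let $\widehat M$ be a model matrix within $6\lambda\alpha$ of the output on all but $z_1$ sampled pairs.
> 3. *Clean.* Query each pair independently with probability $\rho=\min\{1,\Lambda/(\eta b)\}$. Defer every column in which more than $\rho\eta b/2$ of these queries have $|Y-\widehat M|>13\lambda\alpha$. If $z\ge2\eta bK$, go to step 5.
> 4. *Localize.* Repeat the following $\Lambda^3$ times. Here $E'$ is the current set of undeferred pairs and $B=\{e\in E':|Y_e-\widehat M_e|>27\lambda^3\alpha\}$.
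>    - (a) Query $\lceil4hND/z\rceil$ independent uniform pairs of $E$. Those in $B$ are *hits*. If there are fewer than $2h$ hits, go to step 5. The columns of the first $2\Lambda m$ hits are the *anchors*, with repeats treated as separate copies.
>    - (b) A row is *crowded* if it has pairs of $E'$ in more than $4\Lambda mD/(\eta K)$ anchors. Run Adapt on the pairs of $E'$ in anchors and uncrowded rows, with budget $z_2=mz/(200\Lambda K)$. An *alarm* is a pair whose output differs from $\widehat M$ by more than $20\lambda\alpha$.
>    - (c) A *fingerprint* consists of $m$ of the anchors, an embedding for each, and a function $g$. It *flags* the rows with more than $k$ alarms on its anchors. It also defines $\Theta_u$ as the set of $\theta$ for which at most $2k$ of its anchors $a$ satisfy $(u,a)\in E'$ and $|g(\theta,v_a)-\widehat M_{ua}|>26\lambda\alpha$.
>    - (d) For each fingerprint that flags at most $4\eta N$ rows, draw $\Lambda$ independent sets from Lemma 6.2, with $\gamma=26\lambda\alpha$ and $b'=24b$. Add all flagged and crowded rows to each set. The resulting sets are the *candidates*.
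>    - (e) Defer the candidate that contains the most of the next $h$ hits.
> 5. Return $\widehat M$ on the undeferred pairs.

The procedure **Complete**$(E,z)$ puts $z'=z/\Lambda^2$ and runs through $D=K,K/2,\dots$ while $D\ge1$. As long as more than $z'$ rows have over $D/2$ unestimated pairs, it calls Halve on the unestimated pairs of those rows, with budget $z'$. It then fills the remaining such rows arbitrarily and moves to the next $D$.

If a required selection does not exist, the algorithm plays arbitrarily from then on.

## 5 Theoretical Analysis

The first theorem holds for every model. For non-uniform arrivals, Star-Ban runs separately on groups of users with similar frequencies, as described in Section 6.

**Theorem 5.1 (Upper bound).** For all $\lambda\ge1$, $\varepsilon\in(0,1]$ and $0<\alpha_0\le\varepsilon/(56\lambda^3)$, Star-Ban satisfies

$$R_T\le\widetilde O\left(\varepsilon T+\lambda^6\,\frac{s\,n+(s^2p^2+W)\,K}{\varepsilon}\right).\tag{1}$$

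The second theorem shows that the star number is the right quantity.

**Theorem 5.2 (Characterization).** Let the model be parametric, and let $\mathcal G$ be closed under $g\mapsto1-g$. The following are equivalent.

1. $R^*(n,K,T)=\widetilde O(\sqrt{(n+K)T})$, uniformly in $n$ and $K$.
2. There is a function $\lambda(\alpha)$ such that $\lambda(\alpha)$ and $s(\alpha,\lambda(\alpha))$ are both polylogarithmic in $1/\alpha$.

The third theorem shows that neither $sn$ nor $s^2K$ can be improved in general. A *flat star* of size $s$ and height $\Delta$ is a choice of $g$ and embeddings with $g(\theta_i,v_j)=\frac12+\Delta\mathbf 1\{i=j\}$ for $i,j\in[s]$.

**Theorem 5.3 (Lower bound).** Suppose the model has a flat star of size $s\ge2$ and height $\Delta\le\frac12$. Let $K\ge2$, $T\ge n$ and $\varrho=\min\{s,\sqrt n,\sqrt K\}$. Then, for absolute constants $c,C>0$,

$$R^*(n,K,T)\ge c\min\left\{\Delta T,\ \frac{\min\{s,K\}\,n+\varrho^2e^{-C\sqrt{\log\varrho}}\,K}{\Delta}\right\}.$$

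This holds with zero costs, uniform arrivals and known $g$. The term in $n$ holds even if the item embeddings are known.

Together these give minimax rates.

**Theorem 5.4 (Smooth models and ReLU networks).** Fix $d$ and $\beta>0$. Let $\Theta=\mathcal V=[0,1]^d$, and let $\mathcal G$ consist of the $[0,1]$-valued functions whose $\beta$-Hölder norm is at most a fixed $L\ge1$. For $K\ge2$ and $T\ge n+K$, put

$$\Psi=\min\left\{\sqrt{nKT},\ \ T\Big(\frac nT\Big)^{\frac\beta{2\beta+d}}+\min\Big\{T\Big(\frac KT\Big)^{\frac\beta{2\beta+2d}},\,K\sqrt T\Big\}\right\}.$$

Then

$$e^{-O(\sqrt{\log K})}\,\Psi\ \le\ R^*(n,K,T)\ \le\ \widetilde O(\Psi).$$

The same holds with $\beta=1$ for any fixed fully connected ReLU architecture with at least two hidden layers, each of width at least $2d$, parameters in $[-L,L]$, and output clipped to $[0,1]$. Constants may depend on the model.

**Corollary 5.5.**

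1. *Analytic networks.* Every fixed $[0,1]$-valued network with real-analytic activations (such as tanh or GELU), bounded parameters and bounded embeddings has $R^*=\widetilde O(\sqrt{(n+K)T})$.
2. *Item-dependent groups.* If $\Theta=\mathcal V=[q]$ and $g$ is arbitrary, then $R^*=\widetilde O(\sqrt{(qn+q^2K)T})$. This is tight up to logarithms and a factor $q^{o(1)}$ when $4\le q^2\le\min\{n,K\}$ and $T\ge qn+q^2K$.
3. *Link functions.* Let $g=\sigma(\langle\theta,v\rangle)$ on the unit ball of $\mathbb R^r$, where $\sigma$ is known and has slopes in $[1/\kappa,\kappa]$. Then $R^*=\widetilde O(\mathrm{poly}(r,\kappa)\sqrt{(n+K)T})$.

**Comparison with clustering of bandits.** When all users share one arm set, $q$ groups cost $\sqrt{q(n+K)T}$ (Lu and Zhang, 2026). By Corollary 5.5, user-specific arm sets raise the item term from $qK$ to about $q^2K$, and no further. The lower bound on the item term in Theorem 5.4 also relies on such arm sets. An affine link gives the low-rank model of Lee et al. (2023) and Jedra et al. (2024), for which we have not optimized the power of $r$.

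**Comparison with neural bandits.** Bounds based on the neural tangent kernel require observed features. Theorem 5.1 requires none, and the description length $W$ of the network does not enter its user term.

**Remark 5.6. Users pay the known-embedding rate.** The term in $n$ in Theorem 5.4 is $n$ times the regret of a single $\beta$-smooth bandit in dimension $d$ over $T/n$ rounds (Liu et al., 2021). With enough users, hiding the item embeddings therefore costs only logarithmic factors.

## 6 Main Proofs

We may assume that $n,K,s,p,W,\lambda$ and $1/\varepsilon$ are at most $T$, since otherwise (1) is trivial.

Draw all readings of a phase in advance. W.h.p. $|Y_{ua}-M_{ua}|\le\alpha$ for every pair. The lemmas below treat $Y$ as a fixed matrix with this property. Each procedure uses $\widetilde O(1)$ batches.

**Lemma 6.1 (User Adaptation).** Suppose $F$ has $K'$ columns and at most $D$ pairs per row, where $D$ is polynomial in $T$. W.h.p. Adapt$(F,z)$ has load $\widetilde O(s+D(K'p+W)/z)$, and its output is within $6\lambda\alpha$ of $M$ on all but $z$ pairs.

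The next lemma is the core of the argument. Fix $g\in\mathcal G_0$, a set $E'$ of pairs on at most $K'$ columns, values $\widehat M_{ua}\in[0,1]$, sets $\Theta_u\subseteq\Theta_0$, and numbers $\gamma\ge\alpha_0$ and $b'>0$.

Say that $(\theta,v)$ *misses $(u,a)$ by $x$* if $(u,a)\in E'$ and $|g(\theta,v)-\widehat M_{ua}|>x$. A distribution $\nu$ of quadruples $(u,a,\theta,v)$, with $\theta\in\Theta_u$ and $v\in\mathcal V_0$, is *admissible* if $(\theta,v)$ always misses $(u,a)$ by $\lambda^2\gamma$ and

$$\sum_{w}\ \max_{\theta'\in\Theta_w}\ \nu\big[(\theta',v)\text{ misses }(w,a)\text{ by }\gamma\big]\le b'.\tag{2}$$

The sum is over rows $w$, and an empty maximum is zero.

**Lemma 6.2 (Container).** There is a random set $C\subseteq E'$ with $|C|\le64s^2K'(16b'+1)$ such that every admissible $\nu$ satisfies $\mathbb E\,\nu[(u,a)\in C]\ge\frac12$.

Condition (2) says that an item carrying a large error agrees with $\widehat M$ on most rows. If such errors were widely spread, they would form either an item star or a user star. The proof uses each kind once, which produces the factor $s^2$.

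**Lemma 6.3 (Halving).** W.h.p. Halve$(E,D,z)$ has load $\widetilde O(s+QK/z)$ and defers at most $ND/4$ pairs. Its output is within $28\lambda^3\alpha$ of $M$ on all but $z$ of the other pairs.

**Lemma 6.4 (Completion).** W.h.p. Complete$(E,z)$ has load $\widetilde O(s+QK/z)$. In all but $z$ rows, its output is within $28\lambda^3\alpha$ of $M$ on every pair of $E$.

*Proof.* After a call to Halve, at most $N/2$ of its rows still have more than $D/2$ unestimated pairs. So there are at most $(\log_2K+1)(\log_2n+2)\le\Lambda^2$ calls and arbitrary fillings in total. Each spoils at most $z/\Lambda^2$ rows. ∎

**Proof of Theorem 5.1.** Suppose first that all arrival probabilities are within a factor $8$ of each other.

By Lemma 6.4, in phase $\Delta$ the estimates are within $\Delta+\alpha_0\le2\Delta$ of $g(\theta_u,v_a)$, except in at most $n\varepsilon/\Delta$ *failed* rows. A row that has never failed keeps its best arm, and after phase $\Delta$ all its active arms have gap at most $8\Delta$. A row that first fails in phase $\Delta'$ has gaps at most $16\Delta'$ from then on.

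The expected regret of a round in phase $\Delta$ is therefore

$$O\Big(\Delta+\sum_{\Delta'>\Delta}\Delta'\cdot\frac{\varepsilon}{\Delta'}\Big)=\widetilde O(\Delta).$$

After the last phase it is $\widetilde O(\varepsilon)$.

A batch that needs at most $w$ visits per user takes $O(n(w+\Lambda))$ rounds w.h.p. Hence phase $\Delta$ lasts

$$\widetilde O\Big(\frac{\lambda^6}{\Delta^2}\Big(sn+\frac{QK\Delta}{\varepsilon}\Big)\Big)$$

rounds and contributes $\widetilde O(\lambda^6(sn+QK)/\varepsilon)$. Summing over phases gives (1). The exceptional events contribute $O(1)$.

For a general arrival distribution we group users by frequency, as in Lee et al. (2023). Play arbitrarily for $\lceil\sqrt{nT}\rceil$ rounds. By Chernoff's bound, w.h.p. the users seen fewer than $\Lambda$ times have total probability $O(\Lambda\sqrt{n/T})$, and every other user's count is within a factor $2$ of its mean.

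Serve the former users arbitrarily. Group the latter dyadically by count, and run one copy of Algorithm 1 on each of the $O(\log T)$ groups. The extra regret is $\widetilde O(\sqrt{nT})\le\widetilde O(\varepsilon T+n/\varepsilon)$. ∎

With Adapt in place of Complete, the same proof gives

$$R_T\le\widetilde O\big(\varepsilon T+\lambda^6(sn+K(Kp+W))/\varepsilon\big).\tag{3}$$

In (3), $e^p$ only has to bound $|\mathcal V_0|$, because hypotheses contain no user embeddings.

## 7 Conclusion

The star number decides which parametric models let collaboration replace $nK$ by $n+K$. It also yields the minimax rates for smooth models and ReLU networks. We leave open efficient algorithms, arm sets that change in every round, and the best powers of $\lambda$ and $p$ in (1).

## Appendix A. Analysis for User Adaptation

**Proof of Lemma 6.1.** Consider one iteration and one row $u$, under the true hypothesis. The true $\theta_u$ is consistent, so certified predictions are within $4\lambda\alpha$ of $M$ and within $5\lambda\alpha$ of $Y$.

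Draw $8s$ independent uniform items $a_1,\dots,a_{8s}$ from the row. Suppose the queries at the other indices do not certify $(u,a_i)$. Then some $\theta^{(i)}$ satisfies

$$|g(\theta^{(i)},v_{a_i})-M_{ua_i}|>2\lambda\alpha,\qquad |g(\theta^{(i)},v_{a_j})-M_{ua_j}|\le2\alpha\quad(j\ne i).$$

Such indices form a $(2\alpha,\lambda)$-user star, so there are at most $s$ of them.

By symmetry, $8s-1$ queries leave at most $1/8$ of the row uncertified in expectation. They therefore certify half of it with probability at least $3/4$. Further queries only enlarge the certified set, so $\Lambda$ independent blocks certify half of every row w.h.p. Thus the true hypothesis is eligible in step 4.

Fix a hypothesis with $|Z-Y|>5\lambda\alpha$ on more than $z/\Lambda$ certified pairs. It passes the test in step 4 with probability at most $e^{-\Lambda}/|\mathcal H|$. So w.h.p. the selected hypothesis has $|Z-M|>6\lambda\alpha$ on at most $z/\Lambda$ certified pairs.

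There are at most $\log_2D+1\le\Lambda$ iterations. The load bound follows from $\log|\mathcal H|\le K'p+W$ and Chernoff's bound. ∎

## Appendix B. Analysis for Error Localization

**Proof of Lemma 6.2.** The left side of (2) is convex and continuous in $\nu$, so the admissible distributions form a compact convex set. By the minimax theorem, it suffices to find a suitable deterministic set for each admissible $\nu$.

Put $\tau=1/(64s^2K'(16b'+1))$. At most $1/\tau$ pairs have $\nu$-probability above $\tau$. We claim that they carry at least half of the mass.

Suppose not. Let $\mu$ be the restriction of $\nu$ to the remaining pairs, so its total mass lies in $(\frac12,1]$. For each row $w$ of positive mass, let $\mu_w$ be $\mu$ conditioned on that row. Independently for these rows, draw $\theta_w^*$ from the $\theta$-marginal of $\mu_w$.

Call a quadruple $(u,a,\theta,v)$ in the support of $\mu$:

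- *good* if $(\theta_w^*,v)$ misses $(w,a)$ by $\gamma$ for at most $8b'$ rows $w\ne u$;
- *exposed* if it is good and $(\theta_u^*,v)$ misses $(u,a)$ by $\lambda\gamma$.

By (2) and Markov's inequality, every draw satisfies

$$\mu(\text{good})>\tfrac38.\tag{4}$$

*Item stars.* Fix a column $a$. Let $R$ be the set of rows that have an exposed quadruple in this column, and choose one, with item embedding $v^{(u)}$, for each $u\in R$. Draw an arc from $u$ to $w\in R\setminus\{u\}$ if $(\theta_w^*,v^{(u)})$ misses $(w,a)$ by $\gamma$.

Out-degrees are at most $8b'$, so Turán's theorem gives an independent set of size at least $|R|/(16b'+1)$. On this set, the triples $(\theta_u^*,v^{(u)},\widehat M_{ua})$ form a $(\gamma,\lambda)$-item star. Hence $|R|\le s(16b'+1)$. Since each pair has $\mu$-mass at most $\tau$,

$$\mu(\text{exposed})\le\tau K's(16b'+1)=\frac1{64s}.\tag{5}$$

*User stars.* Fix a row $u$ and condition on all $\theta_w^*$ with $w\ne u$. This determines which quadruples of row $u$ are good.

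Draw $8s$ independent quadruples $(u,a_i,\theta^{(i)},v^{(i)})$ from $\mu_u$. Keep index $j$ if its quadruple is good and no $i\ne j$ makes $(\theta^{(i)},v^{(j)})$ miss $(u,a_j)$ by $\lambda\gamma$. The kept triples $(\theta^{(j)},v^{(j)},\widehat M_{ua_j})$ form a $(\lambda\gamma,\lambda)$-user star, so at most $s$ are kept.

Each $\theta^{(i)}$ has the law of $\theta_u^*$. By a union bound, an index is kept with probability at least $\mu_u(\text{good})-8s\,\mathbb E_{\theta_u^*}\mu_u(\text{exposed})$. Therefore

$$\mu_u(\text{good})\le\tfrac18+8s\,\mathbb E_{\theta_u^*}\mu_u(\text{exposed}).$$

Take expectations, multiply by the $\mu$-mass of row $u$, and sum over rows. With (5), this gives $\mathbb E\,\mu(\text{good})\le\frac14$, which contradicts (4). ∎

**Proof of Lemma 6.3.** If $\eta b<1$, then $D<s^2K/(\eta^2z)$, so querying everything is within the load bound. If $K<s^2$, Lemma 6.1 gives the claim.

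Assume now that $\eta b\ge1$ and $K\ge s^2$. Then $ND/K\ge1$, and cutting each item into pieces of at most $\lceil ND/K\rceil$ pairs gives the required splitting. Copies inherit their item's embedding. Since $Nk/b=ks^2K/(\eta D)\ge k$, we have

$$k\le m\le2Nk/b,\qquad D(mp+W)=\widetilde O(QK).\tag{6}$$

Write $e_{ua}=|\widehat M_{ua}-M_{ua}|$. All claims below hold w.h.p.

*Fit.* By Lemma 6.1, $M$ is an eligible choice of $\widehat M$. So $e_{ua}>12\lambda\alpha$ on at most $2z_1$ sampled pairs. We claim that

$$|\{(u,a)\in E:e_{ua}>12\lambda\alpha\}|\le16\eta^2bK.\tag{7}$$

This is immediate if every pair is sampled. Otherwise $z_1=H$. A fixed matrix that violates (7) has at least $16H$ such sampled pairs in expectation, and has at most $2H$ with probability at most $e^{-6H}$. There are at most $e^H$ model matrices, so (7) follows.

Each row has $\widetilde O(Dz_1/(\eta^2bK))$ sampled pairs, as this ratio is at least one. By Lemma 6.1 the load is

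$$\widetilde O\big(s+s^2(Kp+W)/N\big)\le\widetilde O(s+QK/z).$$

*Clean.* By Chernoff's bound, each deferred column has at least $\eta b/4$ pairs with $e_{ua}>12\lambda\alpha$. By (7), at most $64\eta K$ columns are deferred, and they contain at most $128\eta ND$ pairs. Again by Chernoff's bound,

$$\text{each remaining column has at most }\eta b\text{ pairs with }e_{ua}>14\lambda\alpha.\tag{8}$$

The load is $\widetilde O(1+s^2K/N)$. By (8), $|B|\le2\eta bK$, so we are done if $z\ge2\eta bK$. Otherwise $z_2\le m\eta b$.

*Load and size in step 4.* By (6), step (a) has load $\widetilde O(1+QK/z)$. By Lemma 6.1 and (6), step (b) has load

$$\widetilde O\Big(s+\frac{mD}{K}\cdot\frac{mp+W}{z_2}\Big)=\widetilde O(s+QK/z).$$

The anchors contain at most $4\Lambda mND/K$ pairs, so at most $\eta N$ rows are crowded.

Call a pair an *adaptation error* if the output of step (b) differs from $M$ there by more than $6\lambda\alpha$. There are at most $z_2$ of these. An alarm is either an adaptation error or has $e_{ua}>14\lambda\alpha$. By (8), any $m$ anchors carry at most $2m\eta b$ alarms. By (6), every fingerprint then flags at most $4\eta N$ rows.

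A set from Lemma 6.2 has size $O(s^2Kb)=O(\eta ND)$. So each candidate has $O(\eta ND)$ pairs, and the total deferred is $O(\Lambda^3\eta ND)\le ND/4$.

*Progress in step 4.* Suppose $|B|>z$. Then step (a) finds at least $2h$ hits, which are independent and uniform on $B$. We show that some candidate contains a $1/(8\Lambda)$ fraction of $B$.

Choose a power of two $\ell$ such that the columns with $B$-count in $[\ell,2\ell)$ contain a set $B'\subseteq B$ of at least $|B|/\Lambda$ pairs, where $B'$ consists of all pairs of $B$ in those columns. There are at most $2K$ columns, so

$$\ell\ge z/(4\Lambda K).$$

Let $\nu$ be uniform on $B'$, with the true embeddings attached to each pair. Every such quadruple misses its pair by $26\lambda^3\alpha=\lambda^2\gamma$.

At least $m$ of the first $2\Lambda m$ hits lie in $B'$. Consider the fingerprint formed by the first $m$ of them, with their true embeddings and the true $g$. Its anchors are independent draws from the column marginal of $\nu$.

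Let $P_u(\theta)$ be the probability, for such a draw $a$, that $(\theta,v_a)$ misses $(u,a)$ by $\gamma$. Let $N_u(\theta)$ be the number of the $m$ anchors on which this happens. If $mP_u(\theta)\ge8k$, then $N_u(\theta)<mP_u(\theta)/2$ has probability at most $e^{-k}$. A union bound gives

$$mP_u(\theta)\le2N_u(\theta)+8k\qquad\text{for all }u\text{ and }\theta\in\Theta_0.\tag{9}$$

In particular,

$$\sum_u\max_{\theta\in\Theta_u}P_u(\theta)\le\frac{12Nk}{m}\le12b.\tag{10}$$

Call a row *lost* if it is neither crowded nor flagged, but $\theta_u\notin\Theta_u$. A lost row has $N_u(\theta_u)>2k$ and at most $k$ alarms. Every pair counted by $N_u(\theta_u)$ has $e_{ua}>26\lambda\alpha$, so it is an alarm or an adaptation error. Hence

$$\sum_{u\text{ lost}}N_u(\theta_u)\le2z_2.$$

Each column of $B'$ has probability at least $\ell/|B'|$. So $\ell\,\nu(\text{row }u)\le P_u(\theta_u)$. For a lost row, (9) bounds this by $6N_u(\theta_u)/m$. Therefore

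$$\nu(\text{lost rows})\le\frac{12z_2}{m\ell}\le\frac14.$$

There are now two cases.

- The crowded and flagged rows have $\nu$-mass at least $\frac14$. Then so does every candidate of this fingerprint.
- The rows with $\theta_u\in\Theta_u$ have $\nu$-mass at least $\frac12$. Conditioning $\nu$ on them at most doubles probabilities, so by (10) the conditional law is admissible with $b'=24b$. By Lemma 6.2, a drawn set has expected $\nu$-mass at least $\frac14$. It has mass at least $\frac18$ with probability at least $\frac18$, so one of the $\Lambda$ draws does.

In both cases some candidate contains a $1/(8\Lambda)$ fraction of $B$.

The candidates are independent of the next $h$ hits, and there are at most $e^{4\Lambda(mp+W)}$ of them. The candidate just found receives at least $h/(16\Lambda)$ of these hits. A candidate with less than a $1/(32\Lambda)$ fraction of $B$ does so with probability at most $e^{-h/(96\Lambda)}$.

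By a union bound, step (e) removes at least a $1/(32\Lambda)$ fraction of $B$. After $\Lambda^3$ iterations, $|B|\le z$. Every undeferred pair outside $B$ has $e_{ua}\le28\lambda^3\alpha$. ∎

## Appendix C. Analysis for Lower Bounds

Throughout this appendix, arrivals are uniform and the noise is standard Gaussian.

**Lemma C.1.** Split the users as evenly as possible into $n_0\le n\le T$ types. Suppose that, on its arm set, each type has mean $\frac12+\Delta$ at one favorite item and $\frac12$ elsewhere, where $\Delta\le\frac12$. Suppose also that, given the other favorites, each favorite is uniform on a set of at least $D\ge2$ items. Then the expected regret is $\Omega(\min\{\Delta T,n_0D/\Delta\})$.

*Proof.* Fix a type, and condition on the arrivals and the other favorites. Consider the first $\tau\le D/(4\Delta^2)$ visits of this type, and compare with the instance in which its favorite has mean $\frac12$.

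Averaged over the favorite, the divergence from that instance is at most $\Delta^2\tau/(2D)\le\frac18$. By Pinsker's inequality, the favorite is played at most $\tau(1/D+1/4)\le3\tau/4$ times in expectation.

Each type arrives at least $T/(4n_0)$ times with probability bounded below by a constant. Summing over types proves the claim. ∎

**Proof of Theorem 5.3.** For the term in $n$, offer every user the same $\min\{s,K\}$ items of the star. Give each user the matching embedding of an independent uniform one of these items. Lemma C.1 applies with $n_0=n$.

For the term in $K$, call the indices of the star *colors*. A pair has mean $\frac12+\Delta$ exactly when its colors agree. If $\varrho$ is bounded by a constant, use a single type with a uniform favorite, and give all other items a second color. Otherwise put

$$j=\lceil\sqrt{\log\varrho}\,\rceil,\qquad q=\big\lfloor\tfrac13(\varrho/2)^{1/j}\big\rfloor .$$

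By pigeonhole, some sphere centered at the origin contains a set $S\subseteq[q]^j$ with

$$|S|\ge\frac{q^j}{jq^2}=\varrho\,e^{-O(\sqrt{\log\varrho})}.$$

Place $\lfloor|S|/4\rfloor$ types at each point $x\in[q]^j$, giving $n_0\le\varrho^2\le n$ types. Place $\kappa=\lfloor K/(2q)^j\rfloor\ge q^j$ items at each point of $[2q]^j$. A type at $x$ may play the items located in $x+S$, so it has $D_0=|S|\kappa$ arms.

An assignment of favorites is *valid* if the favorites are distinct, and types at the same point have favorites at different points. Whatever the other types choose, they exclude at most $D_0/4+n_0\le D_0/2$ arms of a given type. Hence valid assignments exist. Under a uniform valid assignment, each favorite is conditionally uniform on at least $D_0/2$ items.

Suppose type $u$ is at $x_u$ and its favorite is at $x_u+\delta_u$. Give both the color $2x_u+\delta_u\in[3q]^j$. Give all other items one spare color. This uses at most $\varrho/2+1\le s$ colors.

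Suppose the favorite of type $w$ is available to $u$ and has the color of $u$. Then $2x_u+\delta_u=2x_w+\delta_w$, and so

$$\tfrac12(\delta_u+\delta_w)=x_w+\delta_w-x_u\in S.$$

A sphere does not contain the midpoint of two distinct points on it. Thus $\delta_u=\delta_w$ and $x_u=x_w$, and validity gives $u=w$.

So each type has exactly one arm with mean $\frac12+\Delta$. Lemma C.1 applies with $D=D_0/2$, and

$$n_0D_0=\Omega(2^{-j}|S|^2K)=\varrho^2e^{-O(\sqrt{\log\varrho})}K.\qquad∎$$

**Proof of Theorem 5.2.** Assume statement 2. We may assume $n+K\le T$. Apply (1) with $\alpha_0=1/T$, $\lambda=\lambda(\alpha_0)$ and $\varepsilon=\sqrt{(n+K)/T}$. For large $T$ we have $\alpha_0\le\varepsilon/(56\lambda^3)$, and statement 1 follows.

For the converse, suppose there is an $(\alpha',\lambda)$-star of size $\lambda$, where $\lambda$ is an integer and $\alpha'\ge\alpha$. Sort its indices by the sign and dyadic size of $g(\theta_i,v_i)-y_i$. After replacing $g$ by $1-g$ and $y_i$ by $1-y_i$ if necessary, we obtain a star of size

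$$N\ge\frac{\lambda}{2\log_2(2/\alpha)}$$

in which $g(\theta_i,v_i)-y_i\in[\Delta,2\Delta]$ for some $\Delta\in[N\alpha',1]$.

Take $n=K=N$ and full arm sets.

- For a user star, item $j$ has embedding $v_j$ and cost $y_j$. Each user receives an independent uniform $\theta_i$. Call the rows *lines*.
- For an item star, user $i$ has embedding $\theta_i$ and all its costs equal $y_i$. Each item receives an independent uniform $v_j$. Call the columns *lines*.

The $N$ lines are independent. Each has one uniformly placed *peak* with mean in $[\Delta,2\Delta]$, and its other means lie in $[-\alpha',\alpha']$. For a small constant $\xi>0$ and large $N$, put

$$\tau=\lceil\xi^4N/\Delta^2\rceil,\qquad T=\lceil\xi N\tau\rceil\ge N.$$

Fix a line and stop at its $\tau$-th play, or at round $T$ if that comes first. Compare with the instance in which this line is zero. The average divergence is at most

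$$\tfrac\tau2\big(4\Delta^2/N+\alpha'^2\big)\le5\xi^4.$$

So among the first $\tau$ plays of the line, the peak is played at most $\tau(1/N+2\xi^2)$ times in expectation. Over all lines this totals $O(\xi T)$.

At most $2\xi N$ lines are played more than $\tau$ times. A peak is played at most as often as its user arrives, and that count has second moment at most $2(T/N)^2$. By Cauchy–Schwarz, the peaks of these lines are played at most $2\sqrt\xi\,T$ times in expectation.

An arriving user has a peak in its row with probability at least $1-1/e$. For small $\xi$, at least $T/2$ rounds in expectation therefore have regret at least $\Delta/2$. Hence

$$R^*(N,N,T)\ge\Delta T/4=\Omega\big(\sqrt N\cdot\sqrt{NT}\big),\qquad T=O(\alpha^{-2}).$$

Statement 1 forces $N$, and hence $\lambda$, to be at most a fixed polylogarithm of $1/\alpha$. Any larger integer $\lambda(\alpha)$ satisfies $s(\alpha,\lambda(\alpha))<\lambda(\alpha)$, which gives statement 2. ∎

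## Appendix D. Analysis for Specific Models

A function has *rank at most $r$* if it is a sum of $r$ products $\phi(\theta)\psi(v)$.

**Lemma D.1.** Suppose that, for each $g$, one of $\Theta$ and $\mathcal V$ can be partitioned into $q$ cells, on each of which $g$ is uniformly within $\alpha$ of a function of rank at most $r$. Then $s(\alpha,2r+4)\le q(r+1)$.

*Proof.* Otherwise some star at a scale $\alpha'\ge\alpha$ has $r+2$ indices in one cell. On these indices, subtract the star's values $y$ from the approximating function. The resulting square matrix has size $r+2$ and rank at most $r+1$.

In absolute value, its off-diagonal entries are at most $2\alpha'$ and its diagonal entries exceed $(2r+3)\alpha'$. So it is strictly diagonally dominant and hence invertible, a contradiction. ∎

**Proof of Theorem 5.4.** *Upper bound.* Take Taylor expansions in one argument, on cubes of side proportional to $\alpha^{1/\beta}$. Lemma D.1 gives $s(\alpha,\lambda)=O(\alpha^{-d/\beta})$ for a constant $\lambda$.

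Grids give $p=O(\log(1/\alpha))$. The sup-norm metric entropy of a $\beta$-Hölder ball in dimension $2d$ is $O(\alpha^{-2d/\beta})$ (Kolmogorov and Tikhomirov, 1959), which bounds $W$. With $\alpha_0=\varepsilon/(56\lambda^3)$, (1) becomes

$$\widetilde O\big(\varepsilon T+n\varepsilon^{-1-d/\beta}+K\varepsilon^{-1-2d/\beta}\big).$$

Alternatively, regard $(g,\theta)$ as the user embedding, so that the interaction function is known and $W=0$. Partitioning $\mathcal V$ gives the same bound on the star number, and (3) becomes

$$\widetilde O\big(\varepsilon T+n\varepsilon^{-1-d/\beta}+K^2/\varepsilon\big).$$

Separate bandits give $\widetilde O(\sqrt{nKT})$ (Lattimore and Szepesvári, 2020). Optimizing $\varepsilon$ and taking the best of the three bounds gives $\widetilde O(\Psi)$. A fixed ReLU architecture with bounded parameters is uniformly Lipschitz, so it is covered by $\beta=1$.

*Lower bound.* Let $\phi$ be a smooth $[0,1]$-valued bump supported in the open unit ball, with $\phi(0)=1$. For a small constant $c_0$ and $\Delta\le c_0$, put $w=(\Delta/c_0)^{1/\beta}$. Then

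$$g(\theta,v)=\tfrac12+\Delta\,\phi\big((\theta-v)/w\big)$$

belongs to $\mathcal G$. A grid of spacing $w$ gives a flat star of size $s\ge\max\{2,(c_0/\Delta)^{d/\beta}\}$. For ReLU networks, use $g=\frac12+(\Delta-\|\theta-v\|_1)_+$ and spacing $\Delta$.

Apply Theorem 5.3 with the two heights

$$\Delta_1=c_0\min\Big\{(n/T)^{\frac\beta{2\beta+d}},\sqrt{nK/T}\Big\},$$

$$\Delta_2=c_0\min\Big\{(K/T)^{\frac\beta{2\beta+2d}},\,K/\sqrt T,\,\sqrt{nK/T}\Big\}.$$

The first satisfies $\min\{s,K\}\,n\ge\Delta_1^2T$, and the second satisfies $\varrho^2K\ge\Delta_2^2T$. Hence $R^*\ge e^{-O(\sqrt{\log K})}(\Delta_1+\Delta_2)T$. Finally, $(\Delta_1+\Delta_2)T\ge c_0\Psi$. ∎

**Proof of Corollary 5.5.**

1. The network is jointly analytic in its parameters and inputs, which range over a compact set. So it has a uniformly bounded holomorphic extension to a fixed neighborhood of that set. On $O(1)$ cells, Taylor polynomials in $\theta$ of degree $O(\log(1/\alpha))$ approximate it within $\alpha$. By Lemma D.1, $\lambda$ and $s$ are polylogarithmic, as are $p$ and $W$. Apply (1) with $\alpha_0=1/T$.

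2. The user embeddings in a user star are distinct, as are the item embeddings in an item star. So $s(\alpha,1)\le q$. Also $p=O(\log(2q))$ and $W=O(q^2\log(1/\alpha))$, and (1) gives the upper bound. For the lower bound, apply Theorem 5.3 with $s=q$ and $\Delta=\frac12\sqrt{(qn+q^2K)/T}$.

3. Extend $\sigma$ to $\mathbb R$ with the same slope bounds. Applying $\sigma^{-1}$ turns an $(\alpha,\lambda)$-star into a $(\kappa\alpha,\lambda/\kappa^2)$-star for the inner product, with real values $y_i$. The proof of Lemma D.1 then gives $s(\alpha,\kappa^2(2r+4))\le r+1$. Finally, $p=O(r\log(\kappa/\alpha))$ and $W=0$, and (1) applies. ∎
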